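\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}

\title{Clustering in Spectral Norm without the $\sqrt{k}$ Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a data matrix $A\in\R^{d\times n}$, we seek a matrix $C$ with at most $k$ distinct columns that minimizes $\|A-C\|_2$. This is $k$-means with the spectral norm in place of the Frobenius norm, and its optimum is the noise level in deterministic models of clustering. The standard algorithm, $k$-means in the top-$k$ singular subspace, loses a factor of $\Theta(\sqrt k)$. We give an $O(\log^{3/2}k)$-approximation that uses at most $k$ clusters, assumes nothing about the data, and runs in time $\widetilde O(k\cdot\nnz(A)+(n+d)\poly(k))$. When the input has $k$ orthonormal rows, as in the rounding step of spectral clustering, we obtain error $O(\OPT)$ in polynomial time. This improves the $O(\sqrt{\OPT})$ bound of Sinop (SODA, 2016).

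As Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou (ICLR, 2021) do to learn a latent simplex, we sketch the data once with small spectral error, choose subsets adaptively inside the sketch, and average the original columns over these subsets. To choose the subsets, we maintain a graph on the sketched points and extract expanding cores from it. Either all but $k$ of the cores can be dissolved cheaply, or we can move the graph closer to the graph of an optimal clustering.
\end{abstract}

\section{Introduction}

We ask how well $n$ points in $\R^d$ can be partitioned into $k$ clusters when a clustering is charged for its variance in the worst direction. Kumar and Kannan \cite{KK10} showed that this quantity can replace the distributional assumptions of mixture models and planted partition models. It is also the measure of noise in \cite{AS12}, and in the work on latent simplices and polytopes \cite{BK20,BBKWZ21,BKK24}. All of these papers recover a hidden solution under a separation assumption. Our subject is the optimization problem itself, on arbitrary inputs.

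\begin{definition}[Spectral-Norm Clustering]
For a partition $\cS$ of $[n]$, let $\Pi_\cS$ be the orthogonal projection onto the span of the indicator vectors of its parts. Thus $A\Pi_\cS$ replaces each column of $A\in\R^{d\times n}$ by the mean of its part. Set
\[
\cost_A(\cS)=\|A-A\Pi_\cS\|_2 .
\]
Let $\OPT(A)$ be the least cost of a partition into at most $k$ parts. Equivalently, it is the least value of $\|A-C\|_2$ over matrices $C$ with at most $k$ distinct columns (Lemma~\ref{lem:smooth}).
\end{definition}

Projecting onto the top $k$ singular vectors and running an approximation algorithm for $k$-means, as in \cite{KK10,AS12}, gives cost $O(\sqrt k)\cdot\OPT(A)$. This is tight even if $k$-means is solved exactly (Section~\ref{sec:overview}). Sinop \cite{Sin16} studied inputs with $k$ orthonormal rows, for which $\OPT\le1$, and obtained cost $O(\sqrt{\OPT})$. To our knowledge, no polynomial-time algorithm with approximation ratio $k^{o(1)}$ was known, even in that special case. Our main result gives one for every input.

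\begin{theorem}[Polylogarithmic Approximation]\label{thm:main}
There is a randomized algorithm that, given $A\in\R^{d\times n}$ and $k\ge2$, runs in time $\widetilde O(k\cdot\nnz(A)+(n+d)\poly(k))$ and returns a partition $\cS$ into at most $k$ parts such that, with probability at least $9/10$,
\[
\cost_A(\cS)\le O(\log^{3/2}k)\cdot\OPT(A).
\]
For any $\epsilon\in(0,1)$, a variant runs in time $\widetilde O(\nnz(A)+(n+d)\poly(k/\epsilon))$ and satisfies the same bound with $\OPT(A)+\epsilon\|A-A_k\|_F$ in place of $\OPT(A)$.
\end{theorem}

Here $A_k$ is the best rank-$k$ approximation to $A$, $\nnz(A)$ counts its nonzero entries, and $\widetilde O$ hides logarithmic factors. For Sinop's problem we remove the dependence on $k$ entirely.

\begin{theorem}[Constant-Factor Subspace Rounding]\label{thm:round}
There are a constant $\epsilon_0>0$ and a polynomial-time algorithm that, given $Y\in\R^{k\times n}$ with orthonormal rows, returns a partition $\cU=\{U_1,\dots,U_k\}$ with $\cost_Y(\cU)=O(\OPT(Y))$. Moreover, if $\{S_1,\dots,S_k\}$ is any partition of cost $\epsilon\le\epsilon_0$, then after relabeling, $|U_a\triangle S_a|\le224\,\epsilon^2|S_a|$ for every $a\in[k]$.
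\end{theorem}

Neither theorem restricts the sizes of the clusters. We do not know whether a constant factor is possible for general $A$.

\section{Connection to Clustering Models}

\subsection{Spectrally Bounded Perturbations}

In the model of \cite{KK10,AS12}, a hidden matrix $C$ has $k$ distinct columns and $\|A-C\|_2\le\sigma\sqrt n$. The recovery guarantees there require the centers to be far apart compared with $\sigma$, which is not observed. The least $\sigma$ for which a data set fits this model is $\OPT(A)/\sqrt n$. Theorem~\ref{thm:main} estimates it within a factor of $O(\log^{3/2}k)$ and supplies a clustering as a witness. By the triangle inequality, this clustering also satisfies $\|A\Pi_\cS-C\|_2\le O(\log^{3/2}k)\,\sigma\sqrt n$, with no separation assumption.

\subsection{Well-Clustered Graphs}

Let $G$ be a $\Delta$-regular graph whose normalized Laplacian $L$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$. The conductance of a vertex set $S$ is $|\partial S|/(\Delta|S|)$. Suppose that $G$ has a partition into $k$ sets of conductance at most $\psi$. The analysis of spectral clustering by Peng, Sun and Zanetti \cite{PSZ17} recovers each set up to a $\poly(k)\,\psi/\lambda_{k+1}$ fraction, and Sinop's algorithm does so up to an $O(\sqrt{\psi/\lambda_{k+1}})$ fraction. We avoid both losses.

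\begin{corollary}[Recovering Every Cluster]
Suppose that $S_1,\dots,S_k$ partition the vertices of $G$ and each has conductance at most $\psi$, where $\lambda_{k+1}>0$ and $2\psi/\lambda_{k+1}\le\epsilon_0^2$. In polynomial time one can find a partition such that, after relabeling, $|U_a\triangle S_a|\le O(\psi/\lambda_{k+1})\,|S_a|$ for every $a$.
\end{corollary}

\begin{proof}
Let the rows of $Y$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. For $f=\sum_at_a1_{S_a}$, the inequality $(t_a-t_b)^2\le2t_a^2+2t_b^2$ gives
\[
\lambda_{k+1}\|(I-Y^TY)f\|^2\le f^TLf\le\frac2\Delta\sum_at_a^2|\partial S_a|\le2\psi\|f\|^2 .
\]
By \eqref{eq:sin} below, the partition has squared cost at most $2\psi/\lambda_{k+1}$. Apply Theorem~\ref{thm:round}.
\end{proof}

\section{Preliminaries}

For a vector $v$ we write $v^{\otimes2}=vv^T$, and $\preceq$ is the positive semidefinite order. A matrix with columns $v_j$ has squared spectral norm $\|\sum_jv_j^{\otimes2}\|_2$. We often use $(v_1+\dots+v_t)^{\otimes2}\preceq t\sum_iv_i^{\otimes2}$. If points $p_i$ have weights $w_i\ge0$ with total $w>0$ and weighted mean $\bar p$, then for every point $o$,
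\begin{equation}\label{eq:pairs}
\sum_{i<j}\frac{w_iw_j}{w}(p_i-p_j)^{\otimes2}=\sum_iw_i(p_i-\bar p)^{\otimes2}\preceq\sum_iw_i(p_i-o)^{\otimes2}.
\end{equation}
For orthogonal projections $P,Q$ of equal rank, the $\sin\Theta$ distance between their ranges is
\begin{equation}\label{eq:sin}
\|P-Q\|_2=\|P(I-Q)\|_2=\|(I-P)Q\|_2 .
\end{equation}

We assume $n>k$, since otherwise the problem is trivial, and $d\ge k$, by adding zero rows. Running times count arithmetic operations. We treat eigenvalue computations and convex programs of size $\poly(k)$ as exactly solvable in polynomial time. Theorem~\ref{thm:main} uses four known results.

\begin{lemma}[Low-Rank Sketches]\label{lem:sketch}
With probability $99/100$, one can compute $V\in\R^{d\times k}$ with orthonormal columns and $X\in\R^{k\times n}$ with either of the following guarantees.
\begin{enumerate}
\item $\|A-VX\|_2\le2\|A-A_k\|_2$, in time $\widetilde O(k\cdot\nnz(A)+(n+d)\poly(k))$ \cite{MM15}.
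\item $\|A-VX\|_2^2\le2\|A-A_k\|_2^2+\epsilon^2\|A-A_k\|_F^2$, in time $\widetilde O(\nnz(A)+(n+d)\poly(k/\epsilon))$ \cite{CEMMP15,CMM17}; see \cite[Lemma 5.1]{BBKWZ21}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Approximate $k$-Means \cite{LS19}]\label{lem:kmeans}
There is a constant $\alpha$ such that an $\alpha$-approximate $k$-means clustering of $n$ points in $\R^k$ can be found with probability $1-\delta$ in time $\widetilde O(n\,\poly(k)\log(1/\delta))$.
\end{lemma}

\begin{lemma}[Matrix Chernoff {\cite[Theorem 5.1.1]{Tro15}}]\label{lem:chernoff}
If $M_1,M_2,\dots$ are finitely many independent positive semidefinite $k\times k$ matrices with $\|M_j\|_2\le\rho$, then $\E\|\sum_jM_j\|_2\le2\|\sum_j\E M_j\|_2+\rho\ln k$.
\end{lemma}

\begin{lemma}[Cheeger's Inequality \cite{SJ89,KVV04}]\label{lem:cheeger}
Let $W$ be a symmetric nonnegative matrix indexed by $S$, and let $\mu_i\ge\sum_{j\in S}W_{ij}$ be positive masses. Given $\gamma>0$, in polynomial time one can either split $S$ into nonempty sets $T,T'$ with
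\[
\sum_{i\in T,\,j\in T'}W_{ij}\le\sqrt{2\gamma}\,\min\{\mu(T),\mu(T')\},
\]
or certify that every $f\in\R^S$, with $\mu$-weighted mean $\bar f$, satisfies
\begin{equation}\label{eq:poincare}
\sum_{i\in S}\mu_i(f_i-\bar f)^2\le\frac1\gamma\sum_{i,j\in S,\ i<j}W_{ij}(f_i-f_j)^2 .
\end{equation}
\end{lemma}

\section{Technical Overview}\label{sec:overview}

\paragraph{Our Techniques.}
Subset smoothing \cite{BK20} is the observation that a perturbation of small spectral norm barely moves the average of a large set of columns. Bakshi et al.\ \cite{BBKWZ21} apply it to the error of a sketch. This lets them select subsets in a rank-$k$ sketch and return to $A$ only to average. We need a similar bound that holds for all partitions at once.

\begin{lemma}[Subset Smoothing for Partitions]\label{lem:smooth}
For matrices $A,B$ of the same shape and every partition $\cS$, we have $|\cost_A(\cS)-\cost_B(\cS)|\le\|A-B\|_2$. In particular, if the columns of $C$ are constant on each part of $\cS$, then $\cost_A(\cS)\le\|A-C\|_2$.
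\end{lemma}

\begin{proof}
The two costs differ by at most $\|(A-B)(I-\Pi_\cS)\|_2$, and $I-\Pi_\cS$ is a projection. For the second claim, $\cost_C(\cS)=0$.
\end{proof}

We use the lemma twice, first to reduce the dimension to $k$ and then to reduce the number of distinct points to $\poly(k)$. This makes the adaptive part of the algorithm cheap. It also turns every logarithmic loss into $\log k$.

Two examples show the difficulty that remains. First, place $2r$ pairs of points in $\R^r$, far from one another, and let $k=3r$. In $r$ pairs the two points differ by $0.9e_1$, and in the others they differ by $e_1,\dots,e_r$. Some $r$ pairs must be merged. The $k$-means optimum merges the parallel pairs at cost $0.9\sqrt{r/2}$, while merging the orthogonal pairs costs $1/\sqrt2$. Second, keep only the orthogonal pairs and let $k=2r-1$. The optimum is $1/\sqrt2$, but a relaxation that merges each pair to extent $1/r$ pays only $1/\sqrt{2r}$. So the natural convex relaxation also loses $\Omega(\sqrt k)$, even though only one center has to be removed.

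We represent a fractional clustering by a graph whose edges have small total covariance, as in the relaxation of Peng and Wei \cite{PW07}. From any such graph we extract disjoint \emph{cores}, which expand internally and have small boundary. Each core can be collapsed to its mean cheaply, and the other points can be routed into the cores. This step is in the spirit of expander decompositions \cite{KVV04,OT14}.

Suppose that there are $k+r$ cores. At least $r$ of them hold a majority of no optimal cluster, a counting argument familiar from local search \cite{AGKMMP04}. Each such core can be \emph{closed} by spreading its points over the other cores. A convex program finds a fractional way to close $r$ cores, with a bound on the cost of each closing that excludes the second example. We then close cores at random, as in LP rounding for median objectives \cite{CGTS02,MV21}. Since a closed core cannot receive points, some attempts fail. To end with $r$ closings we must attempt several times as many, which is possible if every core is closed only to a small extent.

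The graph is there to guarantee this last property. In the graph of an optimal clustering, a core that holds no majority has large boundary. We may therefore require that a core be closed only in proportion to its boundary, and project the current graph onto this constraint. If the graph barely moves, the boundaries stay small and we can round. Otherwise it has come measurably closer to the optimal graph, and we start again with new cores. This is a projection version of the round-or-cut method \cite{CFLP00}.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Clustering in Spectral Norm}

\smallskip
\textbf{Input:} $A\in\R^{d\times n}$ and an integer $k$. Fix $\phi=1/100$.
\begin{enumerate}
\item Compute a rank-$k$ sketch $VX$ of $A$ (Lemma~\ref{lem:sketch}).
\item For each of $O(\log k)$ guesses $\tau$ for $\OPT(X)^2$:
\begin{enumerate}
\item Replace $X$ by $\poly(k)$ sites with masses $\mu_i$ (Lemma~\ref{lem:sites}). Set $W=\mathrm{diag}(\mu)$.
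\item Find the cores of $W$ (Lemma~\ref{lem:cores}). If there are at most $k$, go to (e).
\item Let $W'$ be the projection of $W$ onto the convex set $\cK$ of Definition~\ref{def:plan}. If $\|W'-W\|_\mu>\phi$, set $W=W'$ and return to (b).
\item Use a plan supported by $W'$ to leave at most $k$ cores open (Lemma~\ref{lem:close}).
\item Route each point to a core (Lemma~\ref{lem:route}), and from there to an open core.
\end{enumerate}
\end{enumerate}
\textbf{Output:} Among the partitions found, the one with the least $\cost_X$.
\end{minipage}}
\end{center}

In \cite{BK20,BBKWZ21}, each round finds one new vertex, and separation ensures that it is a true one. Without separation there may be many unrelated optimal clusterings. Accordingly, our rounds commit to no cluster, and we measure progress by the distance between graphs.

\section{Full Analysis}

We now prove Theorem~\ref{thm:main}. Until the final proof, $X\in\R^{k\times n}$ is fixed and $\tau>0$ satisfies $\tau\ge\OPT(X)^2$. We begin by reducing the number of distinct points, using matrix multiplicative weights \cite{AK16}.

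\begin{lemma}[Few Distinct Points]\label{lem:sites}
In time $\widetilde O(n\,\poly(k))$, with probability $98/100$, one can find $B\in\R^{k\times n}$ with $O(k^2\log^2k)$ distinct columns and $\|X-B\|_2^2=O(\tau)$.
\end{lemma}

\begin{proof}
Let $T=\lceil k\ln k\rceil$ and $w=2\alpha k\tau$. We construct matrices $M_1,\dots,M_T$ in order. Put $Q_t=\exp(\sum_{s<t}M_s/w)$ and
\[
G_t=\frac{Q_t}{\tr Q_t}+\frac Ik .
\]
Apply Lemma~\ref{lem:kmeans}, with $\delta=1/(100T)$, to the columns of $G_t^{1/2}X$. Let $\cS_t$ be the resulting partition and $M_t=X(I-\Pi_{\cS_t})X^T$. Its $k$-means cost is $\tr(G_tM_t)$. An optimal partition for $\cost_X$ has $k$-means cost at most $\tau\tr G_t=2\tau$, so $\tr(G_tM_t)\le2\alpha\tau$. Hence
\[
\tr M_t\le w\qquad\text{and}\qquad\tr(Q_tM_t)\le\frac wk\tr Q_t .
\]
The first bound gives $\exp(M_t/w)\preceq I+2M_t/w$. The Golden--Thompson inequality and the second bound then give $\tr Q_{t+1}\le(1+2/k)\tr Q_t$. Since $\tr Q_1=k$,
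\[
\Big\|\frac1T\sum_tM_t\Big\|_2\le\frac wT\Big(\ln k+\frac{2T}k\Big)\le6\alpha\tau .
\]

Let $v_{jt}$ be column $j$ of $X(I-\Pi_{\cS_t})$, so that $M_t=\sum_jv_{jt}^{\otimes2}$. Call $j$ exceptional if $\|v_{jt}\|^2>\tau/\ln k$ for some $t$. As $\sum_{j,t}\|v_{jt}\|^2\le Tw$, there are $O(k^2\log^2k)$ exceptional columns, and we leave them unchanged. For every other column, choose $t\in[T]$ uniformly and independently, and replace the column by the mean of its part in $\cS_t$. This uses at most $kT$ further points. Lemma~\ref{lem:chernoff} gives $\E\|X-B\|_2^2\le(12\alpha+1)\tau$, and Markov's inequality completes the proof.
\end{proof}

Call the distinct columns $p_1,\dots,p_N$ of $B$ the \emph{sites}, and let the mass $\mu_i\ge1$ be the multiplicity of $p_i$. Set
\[
\Lambda=(\|X-B\|_2+\sqrt\tau)^2,\qquad\theta=\frac{\phi}{2\log_2(2N)},\qquad\gamma=\frac{\theta^2}2,\qquad\Lambda'=\frac{16\Lambda}\gamma .
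\]
Thus $\Lambda=O(\tau)$ and $\Lambda'=O(\tau\log^2k)$.

For the analysis, fix an optimal partition for $X$, with nonempty parts indexed by $s$ and means $o_s$. Let $\mu_{is}$ count the columns in part $s$ that $B$ places at site $i$. By the triangle inequality,
\begin{equation}\label{eq:opt}
\sum_{i,s}\mu_{is}(p_i-o_s)^{\otimes2}\preceq\Lambda I .
\end{equation}

\begin{definition}[Admissible Graph]
A symmetric nonnegative $N\times N$ matrix $W$ is \emph{admissible} if row $i$ sums to $\mu_i$ for every $i$, if $W_{ij}=0$ whenever $\|p_i-p_j\|^2>4\Lambda$, and if
\[
\sum_{i<j}W_{ij}(p_i-p_j)^{\otimes2}\preceq\Lambda I .
\]
For nonempty $S\subseteq[N]$, let $\cut_W(S)=\sum_{i\in S,\,j\notin S}W_{ij}$ and $h_W(S)=\cut_W(S)/\mu(S)$. With $D=\mathrm{diag}(\mu)$, let $\|W\|_\mu=\|D^{-1/2}WD^{-1/2}\|_F$.
\end{definition}

The graph $D$ is admissible. So is the graph of the optimal partition,
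\[
W^*_{ij}=\sum_s\frac{\mu_{is}\mu_{js}}{n_s},\qquad\text{where } n_s=\sum_i\mu_{is}.
\]
Indeed, its covariance bound follows from \eqref{eq:pairs} and \eqref{eq:opt}. If $W^*_{ij}>0$, then $\mu_{is},\mu_{js}\ge1$ for some $s$, so \eqref{eq:opt} puts both sites within distance $\sqrt\Lambda$ of $o_s$.

\begin{lemma}[Cores]\label{lem:cores}
Given an admissible $W$, in time $\poly(N)$ one can find disjoint nonempty sets $S_1,\dots,S_\ell\subseteq[N]$, with $\ell\ge1$ and $\mu$-weighted means $c_1,\dots,c_\ell$, such that:
\begin{enumerate}
\item[(a)] $h_W(S_a)\le2\phi$ for every $a$;
\item[(b)] $\sum_a\sum_{i\in S_a}\mu_i(p_i-c_a)^{\otimes2}\preceq(\Lambda/\gamma)I$;
\item[(c)] every nonempty subset $S$ of $R=[N]\setminus\bigcup_aS_a$ has $h_W(S)\ge\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $R=[N]$. Minimizing $\cut_W(S)-\phi\mu(S)$ over $S\subseteq R$ is a minimum cut problem. If the minimum is zero, then (c) holds and we stop. This does not happen at the start, since $\cut_W([N])=0$. Otherwise we have a set $S$ with $h_W(S)<\phi$, which we shrink to a core as follows.

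Apply Lemma~\ref{lem:cheeger} to the restriction of $W$ to $S$. Suppose that it returns a split $T,T'$, named so that $T$ has no more \emph{sites} than $T'$. The weight between the two sides is at most $\theta\mu(T)$, so
\[
\cut_W(T)+\cut_W(T')\le\big(h_W(S)+2\theta\big)\mu(T)+h_W(S)\mu(T').
\]
If $h_W(T)\le h_W(S)+2\theta$, replace $S$ by $T$. Otherwise $h_W(T')\le h_W(S)$, and we replace $S$ by $T'$. Repeat until \eqref{eq:poincare} is certified, which happens at the latest when $S$ is a single site. The first kind of replacement occurs at most $\log_2N$ times, so at the end $h_W(S)\le\phi+2\theta\log_2N\le2\phi$. Declare this set a core, remove it from $R$, and continue.

For (b), apply \eqref{eq:poincare} to $f_i=\langle u,p_i\rangle$ on each core, for an arbitrary unit vector $u$. The cores are disjoint and $W$ is admissible, so the right-hand sides sum to at most $\Lambda/\gamma$.
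\end{proof}

Next we move the sites of $R$ into the cores. We bound the length of a typical move as well as the total covariance, because the moves will later be sampled.

\begin{lemma}[Routing to the Cores]\label{lem:route}
In time $\poly(N)$ one can compute, for every site $i$, the law of a random site $J_i\in\bigcup_aS_a$ such that:
\begin{enumerate}
\item[(a)] $\sum_i\mu_i\Pr[J_i=j]\le(1+\phi^{-2})\mu_j$ for every $j$;
\item[(b)] $\sum_i\mu_i\,\E(p_i-p_{J_i})^{\otimes2}\preceq O(\Lambda)I$;
\item[(c)] for every $i$, with probability at least $1/2$, $\|p_i-p_{J_i}\|\le O(\sqrt\Lambda\log k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\notin R$ let $J_i=i$. By Lemma~\ref{lem:cores}(c) and the max-flow min-cut theorem, there is a flow $F\ge0$ with $F_{ii}=0$ and $F_{ij}+F_{ji}\le W_{ij}/\phi$, with no flow leaving a core site, and with net outflow $\mu_i$ at each $i\in R$. Write $g_i=\sum_jF_{ij}$ for $i\in R$. Then $\mu_i\le g_i\le\mu_i/\phi$, so the inflow at $i$ is $g_i-\mu_i\le(1-\phi)g_i$.

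Consider the walk that moves from $i\in R$ to $j$ with probability $F_{ij}/g_i$ and stops on reaching a core. Start it with mass $\mu_i$ at each $i\in R$. We claim that after $t$ steps the mass at $i\in R$ is at most $(1-\phi)^tg_i$. This holds for $t=0$. If it holds for $t$, then
\begin{equation}\label{eq:edge}
\text{the mass moving from $i$ to $j$ in step $t+1$ is at most }(1-\phi)^tF_{ij},
\end{equation}
and the bound on inflows gives the claim for $t+1$. In particular the walk stops almost surely. Let $J_i$ be its endpoint when started at $i$; its law is found by solving a linear system. Summing \eqref{eq:edge} over $t$ and $i$ shows that a core site $j$ receives mass at most $\mu_j/\phi^2$. This proves (a).

Let $\xi_{it}$ be the displacement in step $t+1$ of the walk from $i$, or zero if the walk has stopped. For a unit vector $u$, \eqref{eq:edge} and admissibility give $\sum_i\mu_i\E\langle u,\xi_{it}\rangle^2\le(1-\phi)^t\Lambda/\phi$. By Minkowski's inequality, for every $t_0\ge0$,
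\begin{equation}\label{eq:tail}
\sum_i\mu_i\,\E\Big\langle u,\sum_{t\ge t_0}\xi_{it}\Big\rangle^2\le\frac\Lambda\phi\Big(\sum_{t\ge t_0}(1-\phi)^{t/2}\Big)^2\le\frac{4\Lambda}{\phi^3}(1-\phi)^{t_0}.
\end{equation}
Taking $t_0=0$ proves (b).

For (c), sum \eqref{eq:tail} over an orthonormal basis of $\R^k$ and use $\mu_i\ge1$. For a suitable $t_0=O(\log k)$ we get $\E\|\sum_{t\ge t_0}\xi_{it}\|^2\le\Lambda$ for every $i$. So this part of the displacement has length at most $\sqrt{2\Lambda}$ with probability at least $1/2$. Each of the first $t_0$ steps follows an edge of $W$ and has length at most $2\sqrt\Lambda$.
\end{proof}

It remains to reduce the number of cores when $\ell>k$. Write $m_a=\mu(S_a)$ and $r=\ell-k$.

\begin{definition}[Closing Plan]\label{def:plan}
A \emph{plan} for the cores $S_1,\dots,S_\ell$ consists of numbers $x_{ab}\ge0$ for $a\ne b$, with $x_{ab}=0$ whenever $\|c_a-c_b\|^2>\Lambda'$, such that
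\[
z_a=\sum_{b\neq a}x_{ab}\qquad\text{and}\qquad H_a=m_a\sum_{b\neq a}x_{ab}(c_a-c_b)^{\otimes2}
\]
satisfy
\[
\sum_az_a=r,\qquad\sum_aH_a\preceq\Lambda'I,\qquad H_a\preceq z_a\Lambda'I\quad\text{for every }a.
\]
A graph $W'$ \emph{supports} the plan if $z_a\le2h_{W'}(S_a)$ for every $a$. Let $\cK$ be the set of admissible graphs that support some plan.
\end{definition}

For fixed cores, all constraints are linear or semidefinite in $(W',x)$, and the feasible set is bounded. So $\cK$ is compact and convex. Projection onto $\cK$ in the norm $\|\cdot\|_\mu$ is a convex program of size $\poly(k)$, whose solution includes a plan. The main point is that $\cK$ contains the optimal graph, whichever graph produced the cores.

\begin{lemma}[The Optimal Graph Supports a Plan]\label{lem:valid}
For any $\ell>k$ cores returned by Lemma~\ref{lem:cores}, we have $W^*\in\cK$.
\end{lemma}

\begin{proof}
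Let $m_{as}=\sum_{i\in S_a}\mu_{is}$ and $\nu_s=\sum_am_{as}\le n_s$. Below we omit indices $s$ with $\nu_s=0$. Write $c_a-o_s=(c_a-p_i)+(p_i-o_s)$ for $i\in S_a$. Then Lemma~\ref{lem:cores}(b) and \eqref{eq:opt} give
\begin{equation}\label{eq:coreopt}
\sum_{a,s}m_{as}(c_a-o_s)^{\otimes2}\preceq\Big(\frac{2\Lambda}\gamma+2\Lambda\Big)I\preceq\frac{\Lambda'}4I .
\end{equation}

For each $s$, at most one core has $m_{as}>\nu_s/2$. Hence there is a set $Z$ of exactly $r$ cores such that $m_{as}\le\nu_s/2$ for all $a\in Z$ and all $s$. For $a\in Z$ and $b\ne a$, define
\[
x_{ab}=\sum_s\frac{m_{as}}{m_a}\cdot\frac{m_{bs}}{\nu_s-m_{as}},
\]
and let $x_{ab}=0$ for $a\notin Z$. Then $z_a=1$ on $Z$ and $z_a=0$ elsewhere, so $\sum_az_a=r$.

If $x_{ab}>0$, then $m_{as},m_{bs}\ge1$ for some $s$. By \eqref{eq:coreopt}, both $c_a$ and $c_b$ are within $\sqrt{\Lambda'}/2$ of $o_s$, so $\|c_a-c_b\|^2\le\Lambda'$. Using $\nu_s-m_{as}\ge\nu_s/2$ for $a\in Z$, followed by \eqref{eq:pairs} and \eqref{eq:coreopt}, we get
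\[
\sum_aH_a\preceq4\sum_s\sum_{a<b}\frac{m_{as}m_{bs}}{\nu_s}(c_a-c_b)^{\otimes2}\preceq4\sum_{a,s}m_{as}(c_a-o_s)^{\otimes2}\preceq\Lambda'I .
\]
This also gives $H_a\preceq z_a\Lambda'I$ for $a\in Z$, and $H_a=0$ for the other cores. Thus $x$ is a plan. Finally, for $a\in Z$,
\[
\cut_{W^*}(S_a)=\sum_s\frac{m_{as}(n_s-m_{as})}{n_s}\ge\frac{m_a}2 ,
\]
so $W^*$ supports it.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Step 2(c) returns to Step 2(b) at most $N/\phi^2$ times. If the algorithm reaches Step 2(d), its plan has $z_a\le6\phi$ for every $a$.
\end{lemma}

\begin{proof}
The norm $\|\cdot\|_\mu$ is Euclidean, and $W'$ is the projection of $W$ onto a convex set that contains $W^*$. Therefore
\[
\|W'-W^*\|_\mu^2\le\|W-W^*\|_\mu^2-\|W'-W\|_\mu^2 .
\]
Each return thus reduces the squared distance to $W^*$ by more than $\phi^2$. The matrix $D^{-1/2}W^*D^{-1/2}$ is positive semidefinite and similar to a stochastic matrix, so its eigenvalues lie in $[0,1]$. Hence the initial squared distance $\|D-W^*\|_\mu^2$ is at most $N$.

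For an admissible $W$ we have $h_W(S)=1-v^TD^{-1/2}WD^{-1/2}v$, where $v=D^{1/2}1_S/\sqrt{\mu(S)}$ is a unit vector. It follows that $|h_{W'}(S)-h_W(S)|\le\|W'-W\|_\mu$. In Step 2(d) this is at most $\phi$, and Lemma~\ref{lem:cores}(a) gives $z_a\le2h_{W'}(S_a)\le6\phi$.
\end{proof}

Since every $z_a$ is small, we can attempt four times as many closings as we need.

\begin{lemma}[Closing Cores]\label{lem:close}
Given a plan with all $z_a\le6\phi$, in time $\poly(N,k)$ and with probability $99/100$ one can choose at most $k$ open cores and, for every core $a$, the law of a random open core $K_a$, such that $\|c_a-c_{K_a}\|^2\le\Lambda'$ always holds and
\[
\sum_am_a\,\E(c_a-c_{K_a})^{\otimes2}\preceq O(\Lambda'\log k)\,I .
\]
\end{lemma}

\begin{proof}
Mark each core $a$ independently with probability $4z_a\le1/4$. Close $a$ if it is marked and $\sum_{b\text{ unmarked}}x_{ab}\ge z_a/2$. All other cores are open.

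Given that $a$ is marked, the expectation of $\sum_{b\ne a\text{ marked}}x_{ab}$ is at most $z_a/4$. By Markov's inequality, $a$ is then closed with probability at least $1/2$. So the number $\kappa$ of closed cores has $\E\kappa\ge2r$. Also $\kappa$ is at most the number of marked cores, which gives $\E\kappa^2\le16r^2+4r\le20r^2$. By Cauchy--Schwarz,
\[
2r\le\E\kappa\le r+\sqrt{\E\kappa^2\cdot\Pr[\kappa\ge r]},
\]
and hence $\Pr[\kappa\ge r]\ge1/20$.

The matrix $H=\sum_{a\text{ marked}}H_a/z_a$ is a sum of independent terms of norm at most $\Lambda'$, and $\E H\preceq4\Lambda'I$. By Lemma~\ref{lem:chernoff} and Markov's inequality, $\|H\|_2\le40(8+\ln k)\Lambda'$ except with probability $1/40$. So this bound and $\kappa\ge r$ hold together with probability at least $1/40$. Both can be checked, and a constant number of trials succeeds with probability $99/100$.

Fix a successful trial. At most $\ell-r=k$ cores are open, and for these we put $K_a=a$. For a closed core $a$, choose $K_a$ among the unmarked cores $b$, which are open, with probability proportional to $x_{ab}$. This probability is at most $2x_{ab}/z_a$. The sum in the statement is therefore at most $2H$. The length bound holds because $x_{aK_a}>0$.
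\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First we specify the guesses. Apply Lemma~\ref{lem:kmeans} to $X$ with $\delta=1/100$, and let $\tau_0$ be the $k$-means cost found. Since $X$ has $k$ rows,
\[
\OPT(X)^2\le\tau_0\le\alpha k\,\OPT(X)^2 .
\]
If $\tau_0=0$, return that partition. Otherwise try $\tau=\tau_0/2^i$ for $0\le i\le\lceil\log_2(\alpha k)\rceil$. Abandon any run that exceeds the bounds on size or time proved above, or finds $\cK$ empty. One guess satisfies $\OPT(X)^2\le\tau\le2\,\OPT(X)^2$, and we analyze that run.

Consider the graph $W$ and its cores on reaching Step 2(e). If there are at most $k$ cores, all are open and $K_a=a$. Otherwise Lemmas~\ref{lem:progress} and~\ref{lem:close} supply the laws of the $K_a$. Each of the $n$ columns of $B$ now acts independently. A column at site $i$ draws $J$ from the law of $J_i$, conditioned on the event in Lemma~\ref{lem:route}(c). With $a$ the core containing $J$, it then draws $K$ from the law of $K_a$ and joins the cluster with center $c_K$. Let $C$ be the matrix of chosen centers and $\cS$ the resulting partition, which has at most $k$ parts.

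The corresponding column of $B-C$ is
\[
v=(p_i-p_J)+(p_J-c_a)+(c_a-c_K).
\]
The three terms have squared lengths at most $O(\Lambda\log^2k)$, $\Lambda/\gamma$ and $\Lambda'$. The middle bound follows from Lemma~\ref{lem:cores}(b) and $\mu_J\ge1$. Thus $\|v\|^2=O(\tau\log^2k)$.

The conditioning at most doubles any probability. So by Lemma~\ref{lem:route}(a), the expected number of columns reaching site $j$ is $O(\mu_j)$, and the expected number reaching core $a$ is $O(m_a)$. Lemmas~\ref{lem:route}(b), \ref{lem:cores}(b) and~\ref{lem:close} then bound the three terms in turn:
\[
\sum_{\text{columns}}\E\,v^{\otimes2}\preceq O\Big(\Lambda+\frac\Lambda\gamma+\Lambda'\log k\Big)I\preceq O(\tau\log^3k)\,I .
\]
By Lemma~\ref{lem:chernoff} and Markov's inequality, $\|B-C\|_2^2=O(\tau\log^3k)$ with probability $99/100$. Lemma~\ref{lem:smooth} gives
\[
\cost_X(\cS)\le\|X-B\|_2+\|B-C\|_2=O(\log^{3/2}k)\cdot\OPT(X),
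\]
and the partition that the algorithm outputs is at least as good.

Finally, let $\eta=\|A-VX\|_2$. Since $V$ has orthonormal columns, Lemma~\ref{lem:smooth} shows that $\cost_A$ and $\cost_X$ differ by at most $\eta$ on every partition. So the output has cost $O(\log^{3/2}k)(\OPT(A)+\eta)$ on $A$. A matrix with $k$ distinct columns has rank at most $k$, so $\|A-A_k\|_2\le\OPT(A)$. The two parts of Lemma~\ref{lem:sketch} now give the two stated guarantees.

The failure probabilities sum to less than $1/10$. After the sketch, Steps 2(b)--(d) take time $\poly(k)$. Everything else, including the evaluation of $\cost_X$, takes time $\widetilde O(n\,\poly(k))$.
\end{proof}

\section{Connection to Subspace Rounding}

Let $Y\in\R^{k\times n}$ have orthonormal rows, and put $P=Y^TY$. A partition with fewer than $k$ nonempty parts has cost $1$. For a partition $\cS$ with $k$ parts, \eqref{eq:sin} gives $\cost_Y(\cS)=\|P-\Pi_\cS\|_2\le1$. The task is therefore to round a subspace to the nearest partition subspace in $\sin\Theta$ distance. We start from the following result.

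\begin{theorem}[Sinop \cite{Sin16}]\label{thm:sinop}
In polynomial time one can find a partition $\cT=\{T_1,\dots,T_k\}$ with $\cost_Y(\cT)=O(\sqrt{\OPT(Y)})$.
\end{theorem}

One round of averaging, similar to subset smoothing, removes the square root. We average the columns over each $T_a$ and keep the points that have a large inner product with this average. A flow computation then turns the resulting sets into a partition. Thresholding and matching steps also appear in Sinop's algorithm. The additional observation is that, once all $k$ sets are roughly correct, the error after thresholding no longer depends on the error of $\cT$.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Compute $\cT$ by Theorem~\ref{thm:sinop}. Let $y_j$ be column $j$ of $Y$, let $\bar y_a$ be the mean of the columns in $T_a$, and set
\[
R_a=\Big\{j:\langle y_j,\bar y_a\rangle\ge\frac1{2|T_a|}\Big\}=\Big\{j:(P1_{T_a})_j\ge\frac12\Big\}.
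\]
If some $R_a$ is empty, return $\cT$. Otherwise return a partition $\cU$ that satisfies
\begin{equation}\label{eq:flow}
|R_a\setminus U_a|\le\beta|R_a|\quad\text{and}\quad|U_a\setminus R_a|\le\beta|R_a|\qquad\text{for every }a,
\end{equation}
with $\beta$ as small as possible. For fixed $\beta$ this is an integral flow problem. Assigning $j$ to part $a$ sends one unit to a node $a^+$ if $j\in R_a$, and to a node $a^-$ otherwise. Node $a^+$ must receive at least $\lceil(1-\beta)|R_a|\rceil$ units, and node $a^-$ at most $\lfloor\beta|R_a|\rfloor$. Only the values $\beta=i/|R_a|$ with $0\le i\le n$ need to be tried.

Let $\cS=\{S_1,\dots,S_k\}$ have cost $\epsilon\le\epsilon_0$. For small enough $\epsilon_0$, we have $\|\Pi_\cT-\Pi_\cS\|_2\le O(\sqrt\epsilon)+\epsilon\le1/2$. The vector $\Pi_\cS1_{T_a}$ takes the value $q_{ab}=|T_a\cap S_b|/|S_b|$ on $S_b$. Therefore
\begin{equation}\label{eq:overlap}
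\sum_b|T_a\cap S_b|\,q_{ab}=\|\Pi_\cS1_{T_a}\|^2=|T_a|-\|(\Pi_\cT-\Pi_\cS)1_{T_a}\|^2\ge\tfrac34|T_a| .
\end{equation}
So each $a$ has some $b$ with $q_{ab}\ge3/4$. Since $\sum_aq_{ab}=1$, different $a$ have different $b$. After relabeling, $q_{aa}\ge3/4$, and $q_{ab}\le1/4$ for $a\ne b$. Now \eqref{eq:overlap} gives $\frac34|T_a|\le|S_a|+\frac14|T_a|$, that is, $|T_a|\le2|S_a|$.

The vectors $P1_{T_a}$ and $\Pi_\cS1_{T_a}$ differ by at least $1/4$ at every $j\in R_a\triangle S_a$. With $\delta=32\epsilon^2$, it follows that
\[
|R_a\triangle S_a|\le16\|(P-\Pi_\cS)1_{T_a}\|^2\le16\epsilon^2|T_a|\le\delta|S_a| .
\]
Take $\epsilon_0$ small enough that $\delta<1/7$. Then every $R_a$ is nonempty, and $\cS$ itself satisfies \eqref{eq:flow} with $\beta=2\delta$. The output therefore satisfies
\[
|U_a\triangle S_a|\le4\delta|R_a|+\delta|S_a|\le7\delta|S_a|=224\,\epsilon^2|S_a| .
\]

It remains to bound the cost. For $f=\sum_at_a1_{S_a}$ and $g=\sum_at_a1_{U_a}$,
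\[
\|f-g\|^2=\sum_{a\ne b}|S_a\cap U_b|(t_a-t_b)^2\le2\sum_at_a^2|U_a\triangle S_a|\le448\,\epsilon^2\|f\|^2 .
\]
Hence $\|(I-\Pi_\cU)\Pi_\cS\|_2\le22\epsilon$, and
\[
\cost_Y(\cU)\le\|Y(I-\Pi_\cS)\|_2+\|\Pi_\cS(I-\Pi_\cU)\|_2\le23\epsilon .
\]
If $\OPT(Y)\le\epsilon_0$, take $\cS$ to be optimal. Otherwise every partition has cost at most $1\le\OPT(Y)/\epsilon_0$.
\end{proof}

\end{document}
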